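# Random Spelling Removes the Correctness Barrier of Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) reach near-optimal perplexity in few sampling steps. However, Feng et al. showed that producing a sequence with no error can require a number of steps linear in its length $L$. We prove that this barrier can be removed by changing the tokenizer alone. Spell each token as polylogarithmically many noisy bits, keep the training loss and the sampler, and read the output by majority vote. Under the worst-case accuracy assumption of Feng et al., $O(\log L/\log\log L)$ steps then produce a valid sequence of **every** language with high probability, even when the learning error is a constant. The step count is tight for this sampler. With small learning error, the same order of steps also gives near-optimal perplexity. Randomness is essential: with a deterministic spelling, every sampler needs $\Omega(L/\log L)$ forward passes. We also settle the case where the denoiser is accurate only on average. There a new remasking sampler draws from any language, in total variation, with $\widetilde O(\sqrt L)$ forward passes in total. No spelling or sampler can improve this exponent.

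## 1 Introduction

An auto-regressive model spends one forward pass on each token. A masked diffusion model [1, 2] predicts all missing tokens at once and may fill in many of them in one step. Tokens filled in together are drawn independently, so they can contradict each other.

Feng et al. [3] measured this loss in two ways. The *token error rate* (TER), or perplexity, is near-optimal for $n$-gram languages after a constant number of steps. The *sequence error rate* (SER) is the probability of an invalid output. For a certain hidden Markov language it exceeds $1/2$ unless the number of steps is linear in $L$. They concluded that MDMs offer no advantage when the whole sequence must be right. Later lower bounds apply to arbitrary samplers [4, 5], so better decoding rules cannot resolve the problem. Is parallel unmasking incompatible with correctness?

We show that it is not. In all these lower bounds a revealed token is conclusive: once two revealed tokens conflict, no valid completion exists. We instead train the MDM on a *random spelling* of the text, in which each bit of each token is written several times with independent noise. A revealed symbol is now only evidence about the text, and later evidence can outweigh it.

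Our main theorem says that the standard sampler then corrects its own mistakes, for every language. This is not a consequence of the repetition code alone, which protects single bits and knows nothing about the constraints between them. The proof combines two effects. By convexity, reinforcing the bits that are already decided cannot spread uncertainty far. Meanwhile, sampling noise breaks the ties among the remaining bits. Together they shrink the total uncertainty by a large factor in every step.

This result uses the assumption of [3] that the denoiser is accurate on every context. Training directly controls only the average error, and we determine the cost under that weaker assumption as well. The table gives the worst-case number of forward passes for a small constant SER and a fixed vocabulary.

| | Accurate on every context | Accurate on average |
|---|---|---|
| Deterministic spelling | $\Omega(L/\log L)$, any sampler | $\Omega(L/\log L)$, any sampler |
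| Random spelling | $\Theta(\log L/\log\log L)$, standard sampler | $\widetilde\Theta(\sqrt L)$, best sampler |

The first row adapts a construction of Chen and Wang [5]. The second row is our contribution.

## 2 Related Work

**Sampling theory of MDMs.** Li and Cai [6] bounded the error of parallel unmasking for general distributions. Chen, Cong and Li [4] and Lavenant and Zanella [7] characterized it through an information curve, and we use their identity for TER. These works, and analogues for uniform and remasking diffusion [5, 8], give step counts that scale with measures of total dependence. Such measures can be linear in $L$. Jiang, Haghtalab and Chen [9] simulate parallel sampling circuits with specially constructed predictors. Our denoiser is an approximate minimizer of the usual loss.

**Query complexity.** Anari et al. [10] sample any distribution in $\widetilde O(\sqrt L)$ rounds, with many contexts queried in each round. We count every forward pass. Xun and Price [11] proved a square-root lower bound for Gaussian diffusion using a random code of hidden rate, and matching Gaussian samplers appeared recently [12, 13]. Chen and Wang [5] showed that such codes take $\widetilde\Theta(\sqrt L)$ passes with uniform or Gaussian diffusion but $\widetilde\Omega(L)$ with masking. Our lower bounds follow the method of [11, 5]. Our upper bounds show that the disadvantage of masking disappears under random spelling.

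**Sub-tokens and tie-breaking.** Chao et al. [14, 15] mask sub-tokens obtained from an invertible encoding, which is a deterministic spelling in our terms. Accumulating noisy evidence is the idea behind stochastic localization [16]. Breaking ties by random weights goes back to the isolation lemma [17], which uses weights of polynomial size. Our main theorem can be read as an adaptive, error-tolerant isolation procedure with polylogarithmic weights, carried out by the standard sampler itself.

## 3 Masked Diffusion Language Model with Spelling

**Forward process.** Let $z$ be a random sequence of $n$ symbols. At level $\alpha\in[0,1]$, the *context* $Y_\alpha$ keeps each symbol independently with probability $\alpha$ and masks the rest. Given a context $y$ and its level, one forward pass of the denoiser returns a distribution $p_\theta(z_j\mid y)$ for every masked position $j$. The usual training loss, the negative evidence lower bound, is minimized by the true conditionals $q(z_j\mid y)$.

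**Inference.** The *standard sampler* follows a schedule $0=\alpha_0<\dots<\alpha_N=1$ from the fully masked context. At step $t$ it selects each masked position independently with probability $(\alpha_t-\alpha_{t-1})/(1-\alpha_{t-1})$. It fills the selected positions independently from $p_\theta$ and never changes them again.

**Spelling.** A *language* is any distribution $q$ on $\mathcal V^L$, where $|\mathcal V|\ge2$. A *spelling* assigns to each token a distribution over strings of a fixed length. It is applied independently at every position and does not depend on $q$. It is *deterministic* if every token has a single string, as with ordinary tokens. The MDM is trained on the spelled text $z$.

Put $d=\lceil\log_2|\mathcal V|\rceil$ and $D=Ld$, and identify a text with its binary encoding $x\in\{\pm1\}^D$. For odd $k$ and $\gamma\in(0,1/2]$, the **$(k,\gamma)$-spelling** writes $k$ independent copies of each bit, each correct with probability $(1+\gamma)/2$. Thus $n=Dk$. We decode each bit by majority vote, and unused binary codes are read as a fixed token.

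Let the *tally* $T_i$ be the sum of the revealed copies of bit $i$, and let $\beta=\operatorname{artanh}\gamma$. By Bayes' rule,

$$q(x\mid y)\propto q(x)\,e^{\beta\langle T,x\rangle}.\tag{1}$$

Write $m=m(T)$ for the mean of this posterior. A masked copy of bit $i$ has conditional mean $\gamma m_i$.

## 4 Theoretical Analysis

### 4.1 Notations and Problem Setting

Let $p$ be the law of the decoded output. Following [3], define

$$\log\operatorname{TER}(p)=-\tfrac1L\,\mathbb E_{x\sim q}\log p(x),\qquad \operatorname{SER}(p)=p(\{x:q(x)=0\}).$$

Note that $\operatorname{SER}(p)\le D_{\rm TV}(p,q)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between uses. Write $\mathrm{KL}_j(y)=D_{\rm KL}(q(z_j\mid y)\,\|\,p_\theta(z_j\mid y))$.

**Assumption 4.1 (Accuracy on Every Context).** $\mathrm{KL}_j(y)\le\epsilon_{\rm learning}$ for every context $y$ of positive probability and every masked $j$.

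**Assumption 4.2 (Accuracy on Average).**
$$\frac1n\int_0^1\mathbb E\sum_{j\text{ masked}}\mathrm{KL}_j(Y_\alpha)\,\frac{d\alpha}{1-\alpha}\le\epsilon_{\rm learning}.$$

The first is the assumption of [3], applied to the spelled text. It implies the second, which bounds the excess training loss per symbol.

### 4.2 MDMs with Random Spelling Can Generate Low-SER Sentences Efficiently

**Theorem 4.3 (SER Bound for Every Language).** *There are absolute constants $C_0,C_1$ with the following property. Let $\delta,\gamma\in(0,1/2]$ and $\Lambda=\log\frac{2D}{\gamma\delta}$. Let $k$ be odd with $\gamma^2k\ge C_0\Lambda^3$, and put*
$$R=20\left\lceil \frac{C_1\Lambda}{\log(\gamma^2k)}\right\rceil .$$
*Take any schedule that reaches a level $\alpha_*\le1/20$ and then goes to $1$ in $R$ equal steps. For every language $q$ under the $(k,\gamma)$-spelling, and every denoiser satisfying Assumption 4.1 with $\epsilon_{\rm learning}\le\gamma^2/32$, the standard sampler has $\operatorname{SER}(p)\le\delta$.*

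The proof is in Appendix B. The case $\alpha_*=0$ is the linear schedule. Take $\gamma=1/2$, a fixed vocabulary and $\delta=1/\mathrm{poly}(L)$. Then $O(\log^3L)$ copies give $O(\log L/\log\log L)$ steps, and $L^{c}$ copies give $O(1/c)$ steps for fixed $c\in(0,1]$.

The tolerated learning error is then $1/128$, whatever the length. With ordinary tokens, the positive result of [3] needs error $O(\delta/L)$. That requirement is unavoidable for the standard sampler: if $q$ is a single string, an admissible denoiser can get each token wrong with probability $1-e^{-\epsilon_{\rm learning}}$.

Low SER alone would allow a sampler to repeat one valid sentence. The next theorem shows that it can also cover the language.

**Theorem 4.4 (Low TER and Low SER Together).** *Let $\gamma=1/2$, let $k$ be the smallest value allowed in Theorem 4.3, and let $\epsilon\in[\delta/L,1]$. There is a schedule with $N=O(d/\epsilon+\Lambda/\log\Lambda)$ steps, independent of the language, such that under Assumption 4.1 with $\epsilon_{\rm learning}\le1/128$ the standard sampler satisfies*
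$$\operatorname{SER}(p)\le\delta,\qquad \log\operatorname{TER}(p)\le\log\operatorname{TER}(q)+\epsilon+2dk\,\epsilon_{\rm learning}.$$

Here $dk\,\epsilon_{\rm learning}$ is the learning error per original token. The trade-off between copies and steps is sharp.

**Proposition 4.5 (Tightness).** *For every even $L$ there is a binary language such that, for any $(k,\gamma)$-spelling and any schedule, the standard sampler with the exact denoiser needs $N\ge\log(L/2)/\log(4\sqrt k)$ steps to reach $\operatorname{SER}(p)\le1/2$.*

Both statements are proved in Appendix C.

### 4.3 MDMs with Deterministic Spelling Cannot

In our lower bounds, a *sampler* is any randomized algorithm that learns about $q$ only by querying the denoiser on contexts of its choice. This includes confidence-based decoding and remasking.

**Theorem 4.6 (Lower Bound for Deterministic Spelling).** *Fix $a>0$ and any deterministic spelling. Suppose that a sampler uses at most $N$ forward passes in expectation and has $\operatorname{SER}(p)\le1/2$, for every language and every denoiser satisfying Assumption 4.1 with $\epsilon_{\rm learning}=L^{-a}$. Then $N=\Omega_a(L/\log L)$.*

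The proof is in Appendix E. Theorems 4.3 and 4.6 give an exponential separation between random and deterministic spelling.

### 4.4 The Optimal Cost under Average Accuracy

Under random spelling every context has positive probability. Assumption 4.1 therefore covers contexts that are very rare in training, and the proof of Theorem 4.3 relies on this. The next two theorems identify the cost of doing without it.

**Theorem 4.7 (Sampling Every Language in $\widetilde O(\sqrt L)$ Passes).** *There is an absolute constant $C_2$ with the following property. Let $\delta\in(0,1/2]$, and let $\lambda$ be the smallest odd integer above $C_2\log(2D/\delta)$. Use the $(\lambda^3,1/\lambda)$-spelling. There is a sampler such that, for every language and every denoiser satisfying Assumption 4.2 with $\epsilon_{\rm learning}\le(\delta/2D)^{C_2}$,*
$$D_{\rm TV}(p,q)\le\delta,$$
*and the expected total number of forward passes is $O(\lambda^5\sqrt D)$.*

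The sampler, given in Appendix D, keeps logarithmically many nested views of its context. Positions hidden from a view can be redrawn many times without changing that view's predictions, so one round of queries pays for many updates. Finer views correct the errors of coarser ones.

**Theorem 4.8 (Lower Bound for Every Spelling).** *Fix $a>0$ and any spelling, of any length. Suppose that a sampler uses at most $N$ forward passes in expectation and has $\operatorname{SER}(p)\le1/2$, for every language and every denoiser satisfying Assumption 4.2 with $\epsilon_{\rm learning}=L^{-a}$. Then $N=\Omega_a(\sqrt{L/\log L})$.*

The proof is in Appendix E. Under average accuracy, producing one valid sentence and sampling the whole distribution have the same worst-case cost, up to logarithmic factors.

## 5 Conclusion and Limitations

The linear cost of correctness is not inherent in masked diffusion. Random spelling lowers it to logarithmic under worst-case accuracy and to $\widetilde\Theta(\sqrt L)$ under average accuracy, with no assumption on the language.

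We count forward passes, not arithmetic operations. Spelling lengthens the input by a polylogarithmic factor and requires retraining. Theorem 4.4 guarantees validity and perplexity, but not closeness in total variation. For hidden Markov languages the posterior (1) is computable by the forward–backward algorithm, but in general we assume that an accurate denoiser is available. Our constants are large and we report no experiments. Whether trained networks are accurate enough on rare contexts to realize the logarithmic bound is an empirical question.

# Appendix

## A Auxiliary Lemmas

We use the inequalities of Chernoff, Hoeffding, Azuma and Pinsker in their standard forms. For a signed measure $e$, let $\|e\|$ be the total mass of $|e|$. Notation introduced in an appendix is local to it.

**Lemma A.1 (Two Elementary Bounds).**

1. *Let $g$ be a sum of independent centered variables whose ranges have squared lengths summing to at most $S^2$. Then $\mathbb E(g-hS)_+\le Se^{-2h^2}$ for $h\ge1$.*
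2. *If $P'(b)\ge\eta$ for all $b$, then $D_{\rm KL}(P\|P')\le(1+\log\frac1\eta)\,D_{\rm TV}(P,P')$.*

*Proof.* For the first bound, integrate $\Pr(g>uS)\le e^{-2u^2}$ over $u\ge h$. For the second, drop the terms with $P\le P'$. The others satisfy $P\log\frac P{P'}\le(P-P')(1+\log\frac P{P'})$, because $\log u\le u-1$. ∎

**Lemma A.2 (Approximate Balance).** *Let $Q$ be a Markov kernel on $\mathcal S\sqcup\mathcal O$ whose states in $\mathcal O$ are absorbing. Let $\mu$ be an initial law, $P$ a probability measure on $\mathcal O$, and $J$ a finite measure on $\mathcal S$. Suppose that $e=\mu+JQ-J-P$ has $\|e\|\le\zeta$. Run the chain until it is absorbed, giving an arbitrary output if this takes more than $M$ steps. Then the expected number of steps is at most $\|J\|+\zeta M$, and the output is within $\zeta+\|J\|/M$ of $P$ in total variation.*

*Proof.* Since $\mu=P+J(I-Q)+e$ and $PQ=P$, telescoping gives
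$$\frac1M\sum_{t<M}\mu Q^t=P+\frac{J-JQ^M}{M}+e',\qquad\|e'\|\le\zeta.$$
Evaluating on $\mathcal S$ proves the first claim. For $A\subseteq\mathcal O$, the sequence $\mu Q^t(A)$ is nondecreasing. Hence $\mu Q^M(A)\ge P(A)-\|J\|/M-\zeta$, which proves the second. ∎

## B Proof for Theorem 4.3

For a context with posterior mean $m$, define its *leading word* $x^*=\operatorname{sign}(m)$, with $\operatorname{sign}(0)=1$, and its *uncertainty*
$$U=\sum_{i=1}^D(1-|m_i|)=\|m-x^*\|_1 .$$
By a union bound, the posterior probability that $x\ne x^*$ is at most $U/2$. So $x^*$ is valid whenever $U<2$. We first show that one step contracts $U$, and then that the majority vote returns the leading word.

**Lemma B.1 (One Step Contracts the Uncertainty).** *Suppose that Assumption 4.1 holds with $\epsilon_{\rm learning}\le\gamma^2/32$. Fix a context and the positions revealed in the next step. Suppose that bit $i$ receives $b_i\in[b/2,2b]$ new copies, where $\gamma^2b\ge1024\,\ell$ and $\ell>0$. Let $m'$ and $U'$ refer to the new context. Then:*

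1. *with probability at least $1-2De^{-\ell}$, we have $\|m'-x^*\|_1\le244\,U$;*
2. $\mathbb EU'\le C\sqrt{\ell/(\gamma^2b)}\;U+576\,D^2e^{-\ell}/\gamma$.

*Proof.* The new copies are independent signs. By Pinsker's inequality, each new copy of bit $i$ has mean within $\sqrt{2\epsilon_{\rm learning}}\le\gamma/4$ of $\gamma m_i$. Let $\xi_i$ be their sum, so that $m'=m(T+\xi)$. By Hoeffding's inequality, the event
$$\mathcal G=\{\|\xi-\mathbb E\xi\|_\infty\le2\sqrt{b\ell}\}$$
fails with probability at most $2De^{-\ell}$. Note that $2\sqrt{b\ell}\le\gamma b/16$.

*Uncertainty does not spread.* Call bit $i$ *decided* if $|m_i|\ge1/2$. At most $2U$ bits are undecided. On $\mathcal G$,
$$|\xi_i|\le3\gamma b\ \text{ for all }i,\qquad x_i^*\xi_i\ge\frac{\gamma b_i}4-\frac{\gamma b}{16}\ge\frac{\gamma b}{16}\ \text{ for decided }i.$$
By (1), $m(T)$ is the gradient at $\beta T$ of the convex function $h\mapsto\log\mathbb E_qe^{\langle h,x\rangle}$. Therefore
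$$\sum_i(m_i'-m_i)\,\xi_i\ge0.$$
Put $a_i=1-x_i^*m_i$ and $a_i'=1-x_i^*m_i'$. A decided bit contributes $|\xi_i|(a_i-a_i')$ to this sum, and an undecided bit contributes at most $6\gamma b$. Hence
$$\frac{\gamma b}{16}\sum_{i\text{ decided}}a_i'\le3\gamma b\,U+6\gamma b\cdot2U .$$
The decided bits thus contribute at most $240U$ to $\|m'-x^*\|_1=\sum_ia_i'$. The undecided bits contribute at most $4U$. This proves the first claim.

*Noise breaks ties.* By (1), $m_i'=\tanh(\beta\xi_i+c_i)$, where $c_i\in[-\infty,\infty]$ does not depend on $\xi_i$. Let $s$ be one new copy of bit $i$, and let $F_\pm$ be the value of $m_i'$ when $s$ is set to $\pm1$. By independence,
$$\operatorname{Cov}(s,m_i')=\tfrac12\operatorname{Var}(s)\,\mathbb E(F_+-F_-).$$
The logarithm of $\tanh'=1-\tanh^2$ is $2$-Lipschitz, so $F_+-F_-\ge2\beta e^{-4\beta}(1-m_i'^2)$. Moreover $\operatorname{Var}(s)\ge1-(5/8)^2>1/2$, $\beta\ge\gamma$ and $e^{4\beta}\le9$. It follows that $\operatorname{Cov}(s,m_i')\ge\frac\gamma{18}\,\mathbb E(1-|m_i'|)$. Summing over all new copies gives
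$$\frac{\gamma b}{36}\,\mathbb EU'\le\sum_i\operatorname{Cov}(\xi_i,m_i')=\mathbb E\langle\xi-\mathbb E\xi,\ m'-x^*\rangle .$$
On $\mathcal G$ the inner product is at most $2\sqrt{b\ell}\cdot244U$. It is always at most $4b\cdot2D$. The second claim follows. ∎

*Proof of Theorem 4.3.* We choose $C_1$ large, and then $C_0$ large in terms of $C_1$. Number the last $R$ steps $1,\dots,R$, and put
$$t_0=R/20,\qquad \ell=C_1\Lambda,\qquad b=k(1-\alpha_*)/R.$$
Since $R\le40C_1\Lambda$,
$$\frac{\gamma^2b}{\ell}\ge\frac{\gamma^2k}{80C_1^2\Lambda^2}\ge\frac{C_0^{2/3}}{80C_1^2}\,(\gamma^2k)^{1/3}.$$
Thus $\gamma^2b\ge1024\,\ell$, and the contraction factor in Lemma B.1 is at most $(\gamma^2k)^{-1/6}\le1/2$.

The reveal times do not depend on the sampled values, so we may draw them first. The level after step $t_0$ is at most $1/10$. By Chernoff's bound, except with probability $2DRe^{-b/8}+De^{-k/30}\le\delta/4$, both of the following hold:

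- every bit receives between $b/2$ and $2b$ copies in each of the $R$ steps;
- every bit has at most $k/5$ revealed copies after step $t_0$.

Fix reveal times with these properties. Let $U_t$ be the uncertainty after step $t$. Whatever happened before level $\alpha_*$, we have $U_0\le D$. Iterating Lemma B.1 gives
$$\mathbb EU_t\le D(\gamma^2k)^{-t/6}+1152\,D^2e^{-\ell}/\gamma .$$
Consequently,
$$\sum_{t=t_0}^R\mathbb EU_t\le2De^{-C_1\Lambda/6}+1152(R+1)D^2e^{-\ell}/\gamma\le\delta/1000 .$$
By Markov's inequality, $U_t<1/244$ for all $t\ge t_0$, except with probability $\delta/4$. The first claim of Lemma B.1 holds in all $R$ steps, except with probability $2DRe^{-\ell}\le\delta/4$. A change of leading word requires $\|m'-x^*\|_1\ge1$. On these events, therefore, the leading word is one valid word $x^*$ from step $t_0$ onward.

It remains to check the vote. For bit $i$, let $A_i$ be the sum of the means with which its $k$ copies were drawn. A copy drawn by step $t_0$ contributes at least $-5\gamma/4$ to $x_i^*A_i$. A later copy contributes at least $\gamma(1-\frac1{244})-\frac\gamma4\ge0.7\gamma$. Hence
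$$x_i^*A_i\ge\tfrac45k\cdot0.7\gamma-\tfrac15k\cdot\tfrac54\gamma>\gamma k/4 .$$
By Azuma's inequality, the final tallies satisfy $|T_i-A_i|\le\gamma k/4$ for all $i$, except with probability $2De^{-\gamma^2k/32}\le\delta/4$. In that case the majority vote returns $x^*$. ∎

## C Proof for Theorem 4.4 and Proposition 4.5

### C.1 Proof for Theorem 4.4

Let $Q$ be the law of the spelled text and $P$ the law of the sampler's output before decoding. We first recall the information-curve bound of [4, 7]. Define the nonincreasing function
$$h(\alpha)=\frac1n\sum_jH(z_j\mid Y_{\alpha,-j}),$$
where the subscript $-j$ omits position $j$.

Give each position an independent uniform label in $[0,1]$, and reveal it at step $t$ if its label lies in $(\alpha_{t-1},\alpha_t]$. The chain rule in the order of the labels gives $H(z)=n\int_0^1h$. The cross-entropy of the sampler given the labels has mean at most $n\sum_t(\alpha_t-\alpha_{t-1})h(\alpha_{t-1})+n\epsilon_{\rm learning}$. By convexity of the divergence,
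$$D_{\rm KL}(Q\|P)\le n\sum_t(\alpha_t-\alpha_{t-1})\big(h(\alpha_{t-1})-h(\alpha_t)\big)+n\epsilon_{\rm learning}.\tag{2}$$

Let $X_j$ be the clean bit behind position $j$, and put $\phi(u)=h(u/k)-H(z_j\mid X_j)$. The subtracted entropy is the same for all $j$. At $\alpha=u/k$, the quantity $\phi(u)$ is the average of $I(z_j;X_j\mid Y_{\alpha,-j})$. It is therefore nonnegative and at most the average entropy of $X_j$ given its other revealed copies.

The binary entropy satisfies $H_{\rm b}(s)\le2\sqrt{s(1-s)}$. So this conditional entropy is at most the Bhattacharyya coefficient of the $k-1$ other copies:
$$0\le\phi(u)\le\Big(1-\alpha+\tfrac{\sqrt3}2\alpha\Big)^{k-1}\le e^{-u/16}.$$

**The schedule.** Let $M=\lceil C'd/\epsilon\rceil$ for a large constant $C'$, and let $u_*=16\log(kM)$. Since $M=O(D/\delta)$, we have $u_*\le k/20$ when $C_0$ is large. Starting from $u_0=0$, set
$$u_{t+1}=\min\{u_*,\ u_t+(1+u_t)^2/M\},\qquad\alpha_t=u_t/k,$$
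until $u_*$ is reached. Then finish with the $R$ equal steps of Theorem 4.3, which gives the SER bound.

At most $1+M2^{-i}$ steps start with $1+u_t\in[2^i,2^{i+1})$. The first phase therefore has $O(M+\log\log k)$ steps, and $N=O(d/\epsilon+\Lambda/\log\Lambda)$.

**The error.** Write $\phi_t=\phi(u_t)$. In the first phase, $(1+u_t)^2\sqrt{\phi_t}\le C$, so
$$\sum_t(u_{t+1}-u_t)(\phi_t-\phi_{t+1})\le\frac{2C}M\sum_t\big(\sqrt{\phi_t}-\sqrt{\phi_{t+1}}\big)\le\frac{2C}M .$$
The same sum over the second phase is at most $k\phi(u_*)\le1/M$. By (2), $D_{\rm KL}(Q\|P)\le CD/M+n\epsilon_{\rm learning}$.

Finally, let $G$ be the event that the true spelling of $x$ decodes to $x$. By symmetry its probability $g$ does not depend on $x$, and $g\ge1-De^{-k/8}$. In particular, $g\ge1/2$ and $H_{\rm b}(g)\le\delta/8$. Decoding a sample of $Q(\cdot\mid G)$ yields exactly $q$. Since $I(z;\mathbf 1_G)\le H_{\rm b}(g)$, data processing gives
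$$D_{\rm KL}(q\|p)\le D_{\rm KL}(Q(\cdot\mid G)\|P)\le\frac{D_{\rm KL}(Q\|P)+H_{\rm b}(g)}g .$$
Dividing by $L$ proves the TER bound. ∎

### C.2 Proof for Proposition 4.5

Let $q$ consist of $L/2$ independent pairs, each uniform on $\{(1,1),(-1,-1)\}$. The sampler treats the pairs independently. Call a pair *tied* if its two tallies sum to zero, as they do initially.

A tied pair has an even number of masked copies, and the denoiser predicts a fair sign for each. A binomial variable with an even number of trials is even with probability at least $1/2$. An even number, at most $2k$, of fair signs sums to zero with probability at least $1/(2\sqrt k)$. So a pair stays tied through all $N$ steps with probability at least $(4\sqrt k)^{-N}$.

The final tallies of such a pair are odd and opposite, so it decodes to an invalid pair. Hence $\operatorname{SER}(p)\ge1-\exp\big(-\frac L2(4\sqrt k)^{-N}\big)$, and the claim follows. ∎

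## D Proof for Theorem 4.7

It suffices to sample $Y_{1/2}$ within total variation $\delta/2$. Indeed, by Hoeffding's inequality, the majority of its revealed copies recovers $x$ except with probability $De^{-\gamma^2k/8}=De^{-\lambda/8}\le\delta/2$. The proof has three parts:

- We split the evolution of the law of $Y_\alpha$ into $O(\log n)$ Markov generators (Lemma D.1). All but one leave their own rates unchanged, so they can be run without new queries.
- We show that each of these changes the law at speed $\widetilde O(\sqrt n)$ (Lemmas D.2 and D.3).
- We replace each by long jumps that have the same net effect, and apply Lemma A.2.

We describe the construction for the exact denoiser and treat the learning error at the end.

### D.1 Views and Generators

Write $0$ for the mask, $\pi$ for the point mass at $0$, and $X_j$ for the clean bit behind position $j$. Let $P_\alpha$ be the law of $Y_\alpha$. For $u\in[-1,1]$ put
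$$K_u(\pm1)=\alpha(1\pm\gamma u)/2,\qquad K_u(0)=1-\alpha .$$
Given $X$, the coordinates of $Y_\alpha$ are independent with laws $K_{X_j}$. For $\alpha\le1/2$ and all $u,u',u''$,
$$K_u\le e^{3\gamma}K_{u'},\qquad|K_u-K_{u'}|\le|u-u'|\,K_{u''},\qquad\pi\le2K_u.\tag{3}$$

We use the time $t=\log\alpha$, from $t_0=\log(\delta/32n)$ to $t_1=\log(1/2)$. Its range has length $\Theta=t_1-t_0=O(\lambda)$. Let $r=\lceil\log_2n\rceil=O(\lambda)$. Put $\tau_l=2^{-l}$ for $0\le l\le r$, $\tau_{r+1}=0$, and $w_l=\tau_{l-1}-\tau_l$ for $1\le l\le r+1$.

A *state* is a triple $(t,y,c)$, where $y$ is a context and each position has a *class* $c_j\in\{1,\dots,r+1\}$. The reference measure is $\nu=\nu_t\,dt$, where
$$\nu_t(y,c)=P_\alpha(y)\prod_jw_{c_j}.$$
The $l$-th *view* $y^l$ is obtained from $y$ by masking all positions of class above $l$. Under $\nu_t$ it has law $P_{\alpha(1-\tau_l)}$, and $y^{r+1}=y$.

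For $1\le l\le r+1$ let $m_j^l=\mathbb E[X_j\mid y^l_{-j}]$, and let $m_j^0=0$. Suppressing $j$, put $\rho^l=K_{m^l}$, $\rho^{-1}=\pi$ and $\rho=\rho^{r+1}$. Define
$$s^{-1}=1,\qquad s^l=s^{l-1}\max_b\frac{\rho^{l-1}(b)}{\rho^l(b)},\qquad v^l=s^l\rho^l-s^{l-1}\rho^{l-1}\ge0,$$
$$E^l=s^l(\rho^l-\rho),\qquad\psi^l=\tau_lE^{-1}-E^{l-1}.$$
The total mass of $v^l$ is $|v^l|=s^l-s^{l-1}$. At position $j$, none of these quantities depends on $(y_j,c_j)$. We use two families of generators.

- **Redrawing $A_l$, for $0\le l\le r+1$.** Let $l'=\min(l+1,r+1)$. Every position of class $l'$ resets $y_j$ to $b$ at rate $v_j^l(b)/w_{l'}$.
- **Relabeling $B_l$, for $1\le l\le r$.** A position with $y_j=b$ moves from class $l+1$ to class $l$ at rate $\psi_j^l(b)_+/(w_{l+1}\rho_j(b))$. It moves from class $l$ to class $l+1$ at rate $\psi_j^l(b)_-/(w_l\rho_j(b))$.

**Lemma D.1 (Exact Decomposition).** $\ \sum_l\nu_tA_l+\sum_l\nu_tB_l=\partial_t\nu_t$.

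*Proof.* Fix $j$ and condition on all other positions. Then $(y_j,c_j)$ has law $\rho\otimes w$, and the quantities above are constants. Since $\partial_tK_u=K_u-\pi$, the term of position $j$ in $\partial_t\nu_t$ is $w_l(\rho-\pi)=-w_lE^{-1}$ in class $l$.

The generator $A_l$ creates the net inflow $v^l-|v^l|\rho=E^l-E^{l-1}$ in class $l'$. The generator $B_l$ creates $\psi^l$ in class $l$ and $-\psi^l$ in class $l+1$. Note that $\psi^0=0$. A class $l\le r$ therefore receives
$$(E^{l-1}-E^{l-2})+\psi^l-\psi^{l-1}=(\tau_l-\tau_{l-1})E^{-1}=-w_lE^{-1}.$$
Since $E^{r+1}=0$, class $r+1$ receives $-E^{r-1}-\psi^r=-w_{r+1}E^{-1}$. Summing over $j$ proves the lemma. ∎

Call $A_0,\dots,A_r$ and $B_1,\dots,B_r$ the *frozen* generators. For $l\le r$, the rates of $A_l$ depend only on views up to $l$, which $A_l$ does not change. The rates of $B_l$ depend only on $y$ and on views up to $l-1$, which $B_l$ does not change. So a frozen generator moves the positions independently with fixed rate matrices, and it can be run for any duration without a new query.

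### D.2 The Speed of Each Generator

Put $\Delta_j^l=|m_j^l-m_j^{r+1}|$, with the conventions $\Delta_j^{-1}=1$ and $\tau_{-1}=1$. By (3), $s^l\le2e^{3\gamma(r+1)}\le C$. This is the reason for choosing $\gamma=1/\lambda$. Writing $v^l=(s^l-s^{l-1})\rho^l+s^{l-1}(\rho^l-\rho^{l-1})$ and using (3) again, we obtain, for every $u$,
$$v^l\le C(\Delta^{l-1}+\Delta^l)K_u,\qquad|\psi^l|\le C(\Delta^{l-1}+\tau_l)\rho.\tag{4}$$

**Lemma D.2 (Nearby Views Agree on Average).** *For $-1\le l\le r+1$, we have $\int\sum_j(\Delta_j^l)^2\,d\nu\le C\Theta n\tau_l$.*

*Proof.* Only the cases $1\le l\le r$ need an argument. The function $H(t)=\sum_jH(X_j\mid Y_{e^t,-j})$ is nonincreasing and takes values in $[0,n]$. Let $\eta=-\log(1-\tau_l)\le2\tau_l$. The view $y^l$ arises from $y$ by independent masking, so Pinsker's inequality gives
$$\mathbb E_{\nu_t}\sum_j(\Delta_j^l)^2\le2\big(H(t-\eta)-H(t)\big).$$
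The integral of the right side over $t$ telescopes to at most $2\eta n$. ∎

For a frozen generator $G$, let $g=(\nu_tG)/\nu_t$. The proof of Lemma D.1 gives a formula for $g$, to which we attach a scale $S$. For $A_l$,
$$g=\frac1{w_{l+1}}\sum_{c_j=l+1}\Big(\frac{v_j^l(y_j)}{\rho_j(y_j)}-|v_j^l|\Big),\qquad S^2=\frac1{w_{l+1}^2}\sum_{c_j=l+1}\ \max_{b,\ u=\pm1}\Big(\frac{v_j^l(b)}{K_u(b)}\Big)^2 .$$
For $B_l$,
$$g=\sum_j\frac{\psi_j^l(y_j)}{\rho_j(y_j)}\Big(\frac{\mathbf 1[c_j=l]}{w_l}-\frac{\mathbf 1[c_j=l+1]}{w_{l+1}}\Big),\qquad S^2=\frac4{w_{l+1}^2}\sum_{c_j\in\{l,l+1\}}\Big(\frac{\psi_j^l(y_j)}{\rho_j(y_j)}\Big)^2 .$$
In both cases $S$ stays constant while the generator runs. We also treat the advance of time as a move, called the *clock*, with
$$g=-\frac{\partial_t\nu_t}{\nu_t}=\sum_j\Big(\frac{\mathbf 1[y_j=0]}{1-\alpha}-1\Big),\qquad S=2\sqrt n .$$

**Lemma D.3 (Square-Root Speed).** *For the clock and each frozen generator, and for $h\ge1$,*
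$$\int g\,d\nu=0,\qquad\int S\,d\nu\le C\Theta\sqrt n,\qquad\int(g-hS)_+\,d\nu\le e^{-2h^2}\int S\,d\nu .$$
*The total rate of $A_{r+1}$ also has $\nu$-integral at most $C\Theta\sqrt n$.*

*Proof.* For the clock, Lemma A.1 applies directly. For $B_l$, condition on $t$, on $y$, on the set of positions with class in $\{l,l+1\}$, and on all other classes. The summands of $g$ become independent and centered, and Lemma A.1 applies with scale $S$.

For $A_l$, define $g_X$ by replacing $\rho_j$ with $K_{X_j}$ in $g$. Bayes' rule gives $\mathbb E[1/K_{X_j}(y_j)\mid y]=1/\rho_j(y_j)$, so $g=\mathbb E[g_X\mid t,y,c]$. Condition on $t$, $X$, $c$ and the symbols outside class $l+1$. The summands of $g_X$ become independent and centered, and Lemma A.1 applies with scale $S$. Jensen's inequality transfers the bound to $g$. This proves the first and third claims.

Next, $c_j$ is independent of the quantities $\Delta_j^l$. By (4) and Lemma D.2, both families satisfy
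$$\int S^2\,d\nu\le C\Theta n\,\tau_{l-1}/w_{l+1}\le C\Theta n .$$
Since $\|\nu\|=\Theta$, Cauchy–Schwarz gives the second claim. In the same way, the total rate of $A_{r+1}$ has integral at most $C\int\sum_j\Delta_j^r\,d\nu\le C\Theta n\sqrt{\tau_r}\le C\Theta\sqrt n$. ∎

### D.3 The Sampler

Let $h=\sqrt\lambda$, and put $\Gamma=1+hS$ for the clock and for each frozen generator. In each step, the sampler queries the $r+1$ views of its state. It then makes one of the following moves, chosen with probability proportional to its weight.

| Move | Weight | Action |
|---|---|---|
| Frozen generator $G$ | $(\Gamma-g)_+$ | Run $G$, with $t$ fixed, for an exponential duration of rate $\Gamma$. |
| Clock | $(\Gamma-g)_+$ | Add an exponential variable of rate $\Gamma$ to $t$. If $t>t_1$, stop and output $y$. |
| One transition of $A_{r+1}$ | its rate | Perform the transition. |
| Idle | $1$ | Do nothing. |

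To initialize, take $t=t_0$, the fully masked context and independent classes with law $w$, and make one clock move.

Let $Q$ be the kernel of one step, and let $J$ be $\nu$ multiplied by the total weight. By Lemma D.3,
$$\|J\|\le N_0:=Chr\Theta\sqrt n .$$
We now bound $e=\mu+JQ-J-P_{1/2}$, where $\mu$ is the initial law.

**Exact balance.** Suppose for the moment that the weights are $\Gamma-g$, without the positive part, and that the initial context has law $P_{e^{t_0}}$.

A frozen move has kernel $\Gamma(\Gamma I-G)^{-1}$, because $\Gamma$ is constant while $G$ runs. Its outflow is $\nu_t\cdot(\Gamma-g)=\nu_t(\Gamma I-G)$. Its inflow is therefore $\Gamma\nu_t$, and its net inflow is $\nu_tG$. The transitions of $A_{r+1}$ have net inflow $\nu_tA_{r+1}$. By Lemma D.1, these contributions sum to $\partial_t\nu_t$.

The clock has outflow $\Gamma\nu_t+\partial_t\nu_t$. Together with the initial move, the mass that it carries past time $t$ is
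$$\nu_{t_0}e^{-\Gamma(t-t_0)}+\int_{t_0}^t(\Gamma\nu_u+\partial_u\nu_u)\,e^{-\Gamma(t-u)}\,du=\nu_t .$$
So its inflow at time $t$ is $\Gamma\nu_t$, its net inflow is $-\partial_t\nu_t$, and it delivers exactly $P_{1/2}$ to the output. All terms cancel, and $e=0$.

**Truncation and initialization.** By Lemma D.3, taking positive parts changes $e$ by at most
$$2\sum_{\text{moves}}\int(g-\Gamma)_+\,d\nu\le Ce^{-2\lambda}r\Theta\sqrt n\le\delta/16$$
in norm. Starting from the fully masked context changes it by at most $2ne^{t_0}=\delta/16$.

**Learning error.** In each view, the sampler estimates the posterior mean of a bit from its first masked copy. It divides the predicted mean by $\gamma$ and clips the result to $[-1,1]$. If no copy is masked, which has probability at most $2^{-k}$, it uses $0$. At a position showing $b=\pm1$, it removes that position's own evidence by the map $u\mapsto(u-\gamma b)/(1-\gamma bu)$, which is $3$-Lipschitz.

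This yields estimates $\hat m_j^l$, which the sampler holds fixed during a move. Let $\hat Q$ be the resulting kernel, and let $\mathcal E=\sum_{l,j}|\hat m_j^l-m_j^l|$. Under $\nu$, every view has a training distribution $P_{\alpha'}$ with $\alpha'\ge\delta/64n$, and $dt=d\alpha'/\alpha'$. Pinsker's inequality and Assumption 4.2 therefore give
$$\int\mathcal E\,d\nu\le n^C\delta^{-1}\big(\sqrt{\epsilon_{\rm learning}}+2^{-k}\big).$$

The ratios $K_u/K_{u'}$ and $\pi/K_u$ are bounded and Lipschitz in $(u,u')$, uniformly in $\alpha\le1/2$. Also $1/w_l\le2n$. Hence all rates, weights and values of $\Gamma$ are at most $n^C$, and they change by at most $n^C\mathcal E$ when the estimates are used. The total weight and each $\Gamma$ are at least $1$.

Couple the choice of move, its duration and its transitions. This shows that $Q$ and $\hat Q$ differ by at most $n^C\mathcal E$ in total variation at each state. For large $C_2$,
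$$\|J\hat Q-JQ\|\le n^C\int\mathcal E\,d\nu\le\delta/8 .$$

**Conclusion.** Apply Lemma A.2 to $\hat Q$ with $\zeta=\delta/4$ and $M=\lceil4N_0/\delta\rceil$. The output is within $\delta/2$ of $P_{1/2}$, and the expected number of steps is at most $2N_0+1$. Each step uses $r+1$ forward passes. The total is $O(hr^2\Theta\sqrt n)=O(\lambda^5\sqrt D)$, since $n=D\lambda^3$. ∎

## E Proof for Theorem 4.6 and Theorem 4.8

As in [11, 5], we hide the size of a random code. The accuracy estimate is a soft-covering argument [18]. Constants here may depend on $a$, and $L$ is large.

**The null model.** Name two tokens $0$ and $1$, and let $u$ be uniform on $\{0,1\}^L$. For a context $y$, let $u_y$ be the posterior of the text under $u$. It is a product measure. At a token whose revealed symbols fit neither $0$ nor $1$, we take the factor to be uniform. Put
$$\iota_y(x)=L+\log_2u_y(x),\qquad I(y)=\mathbb E_{x\sim u_y}\iota_y(x).$$
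For contexts possible under $u$, we have $2^{\iota_y(x)}=\Pr(y\mid x)/\Pr_u(y)$. Let $\eta=L^{-2a-4}$. We choose $W\ge2\log_2(1/\eta)$ such that
$$u_y\big(|\iota_y-I(y)|>W\big)\le\eta\quad\text{for every }y.\tag{5}$$

In general, $W=O(\sqrt{L\log L})$ suffices by Bernstein's inequality. Indeed, the variables $-\log u_{y,i}(x_i)$ are independent and nonnegative, and $\mathbb E\,u_{y,i}(x_i)^{-1/2}\le\sqrt2$. For a deterministic spelling, each factor of $u_y$ is uniform or a point mass. Then $\iota_y=I(y)$ almost surely, and $W=O(\log L)$ suffices.

**The instance.** Draw an integer $K$ uniformly from $[L/4,L/2]$. Draw $2^K$ independent codewords from $u$, and let $q$ be their empirical distribution. On a context $y$, with $I=I(y)$, the denoiser takes the token marginals of $u_y$ in each of these cases:

- (a) $K>I+2W$;
- (b) $K<I-2W$, and no codeword has $\iota_y\ge I-W$;
- (c) $y$ is impossible under $q$.

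Otherwise it takes the true token marginals. It mixes each marginal with weight $\eta$ of the uniform law on $\{0,1\}$. It then predicts each masked symbol through the conditional law of the spelling.

By data processing, $\mathrm{KL}_j$ is at most the divergence of the corresponding token marginal. This divergence is always at most $\log(2/\eta)$. By Lemma A.1, it is also at most $1+\log(2/\eta)$ times the total variation error of that marginal.

**Accuracy on average.** Fix $K$, $\alpha$ and a token position $i$. Averaged over the code, the text and its context have the same joint law as under $u$. By (5), case (b) occurs with probability at most $\eta$.

For $y$ in case (a), let
$$Z_b=2^{-K}\sum_{\text{codewords }x}2^{\iota_y(x)}\,\mathbf 1[x_i=b],\qquad Z=Z_0+Z_1 .$$
Then $\mathbb EZ_b=u_{y,i}(b)$. The true marginal is $Z_b/Z$, and $Z$ is the likelihood ratio of $y$ under $q$ and under $u$. The product of $Z$ and the total variation error is at most $\sum_b|Z_b-\mathbb EZ_b|$.

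Split each $Z_b$ according to whether $\iota_y>I+W$. By (5), the large terms contribute at most $2\eta$ to the expectation of this sum. The remaining part of each $Z_b$ has variance at most $2^{I+W-K}\le\eta^2$, so these parts contribute at most $2\eta$.

Including the mixing, the mean total variation error is at most $6\eta$. Hence, on average over the code,
$$\frac{\mathbb E\big[\mathbf 1[j\text{ masked}]\,\mathrm{KL}_j\big]}{1-\alpha}\le\Big(1+\log\frac2\eta\Big)\min\Big\{1,\frac{6\eta}{1-\alpha}\Big\}.$$
The integral over $\alpha$ is $O(\eta\log^2\frac1\eta)$. By Markov's inequality, Assumption 4.2 holds with error $L^{-a}$ with probability $1-o(1)$.

**Accuracy on every context.** Suppose now that the spelling is deterministic. A context possible under $u$ determines $I$ tokens and says nothing about the others. In case (b) no codeword fits the context, so Assumption 4.1 imposes nothing.

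In case (a), fix an undetermined token $i$ and a value $b$. The number of fitting codewords with $x_i=b$ is binomial with mean $2^{K-I-1}\ge\eta^{-4}/2$. Apply Chernoff's bound and a union bound over $i$, $b$ and the $3^L$ partial assignments. With probability $1-o(1)$, all these counts are within a factor $1\pm\eta$ of their means. Then every marginal has total variation error $O(\eta)$, and Assumption 4.1 holds with error $L^{-a}$.

**Hardness.** Run the sampler for at most $10N$ passes against the denoiser that always uses $u_y$, with the same mixing. Its queries and its output are independent of the instance.

On a fixed query, the actual denoiser can answer differently in only two ways. First, we may have $|K-I|\le2W$, which has probability $O(W/L)$. Second, we may have $K<I-2W$ together with a codeword satisfying $\iota_y\ge I-W$. Since $\mathbb E_u2^{\iota_y}=1$, this has probability at most $2^K2^{-(I-W)}\le2^{-W}$. Finally, a fixed output is a codeword with probability at most $2^{-L/2}$.

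So the actual run stops within $10N$ passes with a valid output with probability at most
$$10N\big(O(W/L)+2^{-W}\big)+2^{-L/2}.$$
By the hypothesis and Markov's inequality, this probability is at least $(1-o(1))(\frac12-\frac1{10})$. Therefore $N=\Omega(L/W)$. The two choices of $W$ give Theorems 4.6 and 4.8. ∎
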